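\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\en}[1]{|||#1|||}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Inverse Inequalities for Shallow tanh Networks with Arbitrary Outer Weights, with Applications to Galerkin Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove inverse inequalities for tanh networks with one hidden layer. The constants are polynomial in the width $n$ and depend neither on the outer weights nor on the distances between neurons. If the pre-activations are bounded by $\beta\geq1$ on a box, then the network agrees with a polynomial of degree $O(n^2\log 2n+n\beta\log2\beta+\beta\log(1/\delta))$ to \emph{relative} accuracy $\delta$. On the real line, with no restriction on any parameter, we obtain a Bernstein inequality that is sharp up to a factor $\log 2n$, and a polynomial bound for the ratio of the total variation to the maximum norm. For bounded pre-activations and polynomial data, it follows that a single quadrature rule of polynomial size controls the integration error throughout the Galerkin neural network method. On an interval with $\beta\geq n$, the number of nodes needed for norm equivalence is determined up to a logarithm. For the Robin problem on a polytope, we also give an explicit test width at which the fully trained error estimator is reliable.
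\end{abstract}

\section{Introduction}

The Galerkin neural network method of Ainsworth and Dong \cite{AD} builds a basis for a variational problem one network at a time. Each network maximizes the residual divided by its own energy norm, and the maximum serves as an error estimator. The analysis in \cite{AD} assumes exact integration and bounded parameters, and takes the necessary widths from the universal approximation theorem. In the implementation, integrals are replaced by a fixed quadrature rule and the outer weights come from an unconstrained linear solve. The experiments show that the error stagnates or grows when the rule has too few nodes. How many nodes are enough, and how wide must a network be before its estimate of the error can be trusted?

For finite element and spectral methods, such questions are answered by inverse inequalities, which limit how rapidly a trial function can vary in relation to its own size. The obstacle for networks is cancellation. Neurons may coalesce while their outer weights diverge, and minimizing sequences can be forced to behave in this way \cite{Fernandez}. Estimates in terms of the size of the outer weights, such as those in \cite{Siegel,Attali}, then lose their force. Quadrature failures and adaptive remedies are studied in \cite{Rivera,MB}. Grohs and Tr\"odler \cite{GT} prove stable sampling of tanh networks from very few points, with a constant that depends on a compact set of regular parameters.

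Inequalities that survive cancellation are classical for rational functions and exponential sums \cite{BE,Tijdeman,Nazarov}, and are known for translates of a Gaussian \cite{Erdelyi}. For compact analytic families they hold with unspecified constants, by a theorem of Fefferman and Narasimhan \cite{FN}. For $n$ tanh neurons with unrelated slopes, the only explicit bounds known to us are exponential in $n$: clearing denominators produces an exponential sum with $2^n$ terms. Goebbels \cite{Goebbels} notes that such a network might have exponentially many zeros.

The present work gives polynomial bounds. On a bounded domain we assume that the pre-activations are bounded, and on the real line we assume nothing. The proof reads the neurons off from their complex poles, an idea used for uniqueness in \cite{Fefferman} and for conditioning on prescribed grids in \cite{BD}. Here the poles of different neurons may collide, and the lowest poles of a cluster of neurons may cancel. The new observation is that, for the steepest neurons, many poles of \emph{prime} index escape all collisions with other clusters, and that these poles determine the cluster stably. The steepest neurons can therefore be removed one scale at a time.

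Section~\ref{sec:framework} establishes the inverse inequalities. Section~\ref{sec:applications} applies them to quadrature, to the fully discrete Galerkin neural network algorithm, and to the choice of widths. Section~\ref{sec:conclusions} lists what remains open.

\section{Basic Framework \& Inverse Inequalities}\label{sec:framework}

For a bounded open set $\Omega\subset\R^d$, $n\in\mathbb N$ and $\beta\geq1$, define
\[
V_{n,\beta}(\Omega):=\Big\{c_0+\sum_{j=1}^n c_j\tanh(x\cdot W_j+b_j)\;:\;c_j\in\R,\ \ \sup_{x\in\Omega}|x\cdot W_j+b_j|\leq\beta\Big\}.
\]
The outer weights $c_j$ are arbitrary and the neurons need not be separated. We set
\[
K:=n^2\log 2n+n\beta,\qquad N_0:=n^2\log 2n+n\beta\log 2\beta ,
\]
and write $\mathcal P_N$ for the polynomials of total degree at most $N$. The constants $c,C>0$ may change from line to line, and are absolute unless stated otherwise.

Two familiar limits will be needed.
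\begin{itemize}
\item[(L1)] Difference quotients in the bias show that every combination of $1$ and $\tanh^{(k)}(x\cdot W+b)$, $0\leq k<n$, is a uniform limit, with derivatives, of networks of width $n$ with weight $W$ and biases tending to $b$. These combinations are exactly the polynomials of degree at most $n$ in $\tanh(x\cdot W+b)$.
\item[(L2)] Difference quotients in $W$ at $W=0$ show that $\mathcal P_N$ lies in the closure of $V_{(N+1)^d,1}(\Omega)$ in every $C^m(\overline\Omega)$ \cite{Mhaskar}.
\end{itemize}

\subsection{Separation of the Steepest Neurons}

Consider a univariate network with neurons $\tanh(w_jx+b_j)$. After absorbing constant neurons and changing signs, we may assume that $w_j>0$. Put $t_j=-b_j/w_j$, $y_j=\pi/(2w_j)$ and $\theta_j=(t_j,y_j)$. Then
\begin{equation}\label{eq:form}
v(z)=c_0+\sum_{j\in J}a_j\Phi(z;\theta_j),\qquad \Phi(z;t,y):=\frac{\pi}{2y}\tanh\frac{\pi(z-t)}{2y},\qquad |J|\leq n .
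\end{equation}
The $j$th term has simple poles, with residue $a_j$, on the set
\[
\Pi_j:=\{p_j^k:=t_j+iky_j\;:\;k\text{ odd}\}.
\]
For $A\subset J$ we write $v_A:=\sum_{j\in A}a_j\Phi(\cdot;\theta_j)$.

Let $\kappa:=1/(100n)$, and call a point $z$ \emph{admissible} if $\dist(z,\Pi_j)\geq\kappa y_j$ for all $j\in J$. Real points are admissible. Moreover, for every $\varrho>0$,
\begin{equation}\label{eq:adm}
\big|\{R\in(0,\varrho]:\text{the circle }|z|=R\text{ contains an inadmissible point}\}\big|\leq\varrho/25 .
\end{equation}
Indeed, only poles with $|k|y_j<2\varrho$ matter, so each neuron excludes at most $2\varrho/y_j$ intervals of length $2\kappa y_j$. The same bound holds for the lines $\im z=R$.

Let $P$ be the $2n$th odd prime. By Chebyshev's estimate, $2n\leq P\leq Cn\log 2n$. Suppose that $\min_jy_j=1$, fix $H\geq P$, and put $\lambda:=10^{-5}H^{-4}$. Join $i,j\in J$ whenever $|\theta_i-\theta_j|\leq\lambda$. A connected component $A$ of this graph is a \emph{steep cluster} if one of its points has $y_j\leq2$. We fix such a point and denote it by $\theta_A=(t_A,y_A)$. The following result shows that a steep cluster cannot be hidden by the other neurons.

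\begin{lemma}\label{lem:sep}
For each steep cluster $A$ there is a compact set
\[
\Gamma_A\subset\{z:|\re z-t_A|\leq1,\ 1\leq\im z\leq3P\},
\]
at distance at least $\lambda/2$ from every $\Pi_j$, such that
\begin{equation}\label{eq:sep}
|v_A(z)|+e^{|\re z-t_A|}\,|v_A'(z)|\leq H^{Cn}\max_{\Gamma_A}|v|
\end{equation}
for all admissible $z$ with $|\im z|\leq H$.
\end{lemma}

\begin{proof}
Put $\rho:=n\lambda$, so that $|\theta_j-\theta_A|\leq\rho$ for $j\in A$.

\emph{Step 1: isolated poles.} Say that $i\in J$ \emph{spoils} an odd prime $k\leq P$ if $|ky_A-k'y_i|\leq2P\rho$ for some odd integer $k'\neq k$. Necessarily $0<k'\leq3P$. Suppose that $i$ spoils two distinct primes $k,l$, with associated integers $k',l'$. Then
\[
|kl'-lk'|\,y_A=|l'(ky_A-k'y_i)-k'(ly_A-l'y_i)|\leq12P^2\rho<1 .
\]
Hence $kl'=lk'$, and $k$ divides $k'$. Since $k'$ is odd and differs from $k$, we have $k'\geq3k$. This gives $k'y_i-ky_A\geq k>2P\rho$, a contradiction. Each neuron therefore spoils at most one prime, and we may select $n$ odd primes $k\leq P$ that are not spoiled.

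Let $k$ be one of them and let $j\in A$. If $k'\neq k$, then $|p_j^k-p_i^{k'}|>2P\rho-k\rho\geq\lambda$ for every $i\in J$. If $i\notin A$, then $|p_j^k-p_i^k|\geq|\theta_j-\theta_i|>\lambda$. Thus the union of the discs of radius $\lambda/2$ about the points $p_j^k$, $j\in A$, contains no other pole. Its boundary $\Gamma^k$ has length at most $1$ and distance at least $\lambda/2$ from every pole. Let $\Gamma_A$ be the union of these $n$ boundaries, and put $F:=\max_{\Gamma_A}|v|$.

\emph{Step 2: low moments.} For $\alpha\in\mathbb N_0^2$ let $\mu_\alpha:=\sum_{j\in A}a_j(\theta_j-\theta_A)^\alpha$. By the residue theorem,
\[
\sum_{l=0}^r\binom rl(ik)^l\mu_{(r-l,l)}=\frac1{2\pi i}\oint_{\Gamma^k}v(z)\,(z-t_A-iky_A)^r\,dz .
\]
Since $|z-t_A-iky_A|\leq1$ on $\Gamma^k$, the right side has modulus at most $F$. For $r<n$, the left side is a polynomial in $k$ of degree less than $n$. The Lagrange polynomials for $n$ distinct integers in $[1,P]$ have coefficients bounded by $(1+P)^{n-1}$. Hence $|\mu_\alpha|\leq n(1+P)^{n-1}F\leq\lambda^{-n}F$ for $|\alpha|<n$.

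\emph{Step 3: all moments.} We claim that
\begin{equation}\label{eq:mom}
|\mu_\alpha|\leq\lambda^{-2n}F\,(2n\rho)^{|\alpha|}\qquad\text{for every }\alpha .
\end{equation}
For $|\alpha|<n$ this follows from Step 2, because $\lambda\leq2n\rho\leq1$. For $|\alpha|\geq n$, factor the monomial as $\xi^\alpha=\xi^{\alpha'}\xi_{i_1}\cdots\xi_{i_n}$. List the points $\theta_j-\theta_A$, $j\in A$, as $\xi^{(1)},\dots,\xi^{(n)}$, with repetitions if necessary. The polynomial $\xi^{\alpha'}\prod_l(\xi_{i_l}-\xi^{(l)}_{i_l})$ vanishes at all of them. Expanding it gives
\[
|\mu_\alpha|\leq\sum_{l=1}^n\binom nl\rho^l\max_{|\gamma|=|\alpha|-l}|\mu_\gamma| .
\]
Since $(1+\frac1{2n})^n-1<1$, the claim follows by induction.

\emph{Step 4: reconstruction.} Let $z$ be admissible with $|\im z|\leq H$, and put $X:=|\re z-t_A|$. Let $(t,y)$ range over the complex bidisc of radius $4n\rho$ about $\theta_A$. Write $\zeta=\pi(z-t)/(2y)$, and let $\zeta_0$ be its value at $\theta_A$. The distance from $\zeta_0$ to the poles of $\tanh$ is at least $\frac\pi8(\kappa+X)$, and $|\re\zeta_0|\geq\frac\pi4X$. By the choice of $\lambda$,
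\[
|\zeta-\zeta_0|\leq4\pi n\rho\,(X+2H)\leq\tfrac\pi{16}(\kappa+X).
\]
Consequently $\Phi(z;\cdot)$ and $\partial_z\Phi(z;\cdot)$ are holomorphic on the bidisc, and are bounded there by $C/\kappa$ and $Ce^{-X}/\kappa^2$ respectively. If $\Phi_\alpha(z)$ are the Taylor coefficients of $\Phi(z;\cdot)$ at $\theta_A$, then $v_A(z)=\sum_\alpha\Phi_\alpha(z)\mu_\alpha$. Cauchy's estimates and \eqref{eq:mom} give
\[
|v_A(z)|\leq C\kappa^{-1}\lambda^{-2n}F\sum_\alpha2^{-|\alpha|}\leq H^{Cn}F .
\]
The same argument applied to $\partial_z\Phi$ bounds $v_A'$.
\end{proof}

We shall apply the lemma repeatedly. At stage $\ell$, let $J_\ell$ be the set of remaining neurons and $s_\ell:=\min_{j\in J_\ell}y_j$. Rescale $z$ by $s_\ell$, which leaves the biases unchanged, and remove all steep clusters. There are at most $n$ stages, and $s_{\ell+1}>2s_\ell$. Summing a geometric series for each neuron gives
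\begin{equation}\label{eq:sigma}
\sum_\ell\sigma_\ell\leq2n,\qquad\text{where }\sigma_\ell:=\sum_{j\in J_\ell}\frac{s_\ell}{y_j}.
\end{equation}

\subsection{Networks on an Interval}

Let $v\in V_{n,\beta}(-1,1)$ be written as in \eqref{eq:form}, so that $y_j\geq\pi/(2\beta)$ and $|t_j|\leq\beta y_j$. Define
\[
q_j(z):=\frac{\cosh(w_jz+b_j)}{\cosh b_j},\qquad Q_A:=\prod_{j\in A}q_j,\qquad G:=vQ_J .
\]
The function $G$ is entire. The identity $|\cosh(a+ib)|^2=\sinh^2a+\cos^2b$ yields
\begin{equation}\label{eq:q}
c\min\{1,\dist(z,\Pi_j)/y_j\}\,e^{-w_j|z|}\leq|q_j(z)|\leq e^{w_j|z|}.
\end{equation}
Write $M(G,r):=\max_{|z|=r}|G|$ and $D(G,r):=\log\big(M(G,2r)/M(G,r)\big)$, with $D(0,r):=0$. By Hadamard's three circles theorem, $D(G,r)$ is nondecreasing in $r$.

\begin{proposition}\label{prop:doubling}
If $v\in V_{n,\beta}(-1,1)$, then $D(G,r)\leq CK$ for $0<r\leq16$.
\end{proposition}

\begin{proof}
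Take $H:=100(P+\beta)$. Consider one stage, rescaled so that $\min_jy_j=1$, and put $\sigma:=\sum_j1/y_j$. Let $S$ be the union of the steep clusters and $\Gamma$ the union of the sets $\Gamma_A$. Since $|t_A|\leq2\beta$, the set $\Gamma$ lies in $|z|\leq H/8$. By \eqref{eq:adm} there are admissible circles with radii $R\in[H/8,H/4]$ and $R'\in[H/2,H]$.

Let $E:=C(n\log H+H\sigma)$ with $C$ large. By \eqref{eq:q}, each product $Q_B$ with $B\subset J$ satisfies $|Q_B|\leq e^E$ for $|z|\leq H$, and $|Q_B|\geq e^{-E}$ on the two circles. The lower bound also holds on $\Gamma$. Indeed, $\dist(z,\Pi_j)/y_j$ is there at least $\lambda/(12P)$ if $y_j\leq6P$, and at least $1/2$ otherwise.

Put $M:=M(G,R)$. Then $|v|\leq e^EM$ on $\Gamma$, and Lemma~\ref{lem:sep} gives $|v_S|\leq e^{2E}M$ on $|z|=R'$. The function $v_SQ_J$ is entire, so
\[
|v_SQ_J|\leq e^{3E}M\qquad\text{for }|z|\leq R' .
\]
Let $\widetilde G:=(v-v_S)Q_{J\setminus S}$ be the entire function belonging to the next stage. We have
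\[
G=v_SQ_J+Q_S\widetilde G .
\]
On $|z|=R$ this identity gives $M(\widetilde G,R)\leq2e^{4E}M$. On $|z|=2R\leq R'$ it then gives
\[
M(G,2R)\leq\big(e^{3E}+2e^{5E+D(\widetilde G,R)}\big)M .
\]
Hence $D(G,R)\leq D(\widetilde G,R)+5E+\log3$.

In the original variable, the radius used at stage $\ell$ lies in $[s_\ell H/8,\,s_\ell H/4]$. These radii increase with $\ell$, and the first exceeds $16$. After the last stage only a constant remains. The monotonicity of $D$ and \eqref{eq:sigma} therefore give, for $r\leq16$,
\[
D(G,r)\leq C\sum_\ell(n\log H+H\sigma_\ell)\leq C(n^2\log H+nH).
\]
Finally, $n\log H\leq n\log n+H$ and $nH\leq CK$.
\end{proof}

Standard function theory now converts the doubling estimate into the main result.

\begin{theorem}\label{thm:interval}
Let $v\in V_{n,\beta}(-1,1)$ be nonzero, and let $\|\cdot\|$ be the maximum norm on $[-1,1]$.
\begin{itemize}
\item[(a)] The function $v$ has at most $CK$ zeros in $[-1,1]$, counted with multiplicity.
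\item[(b)] For $0<r\leq1$ we have $\|v\|\leq e^{C_rK}\max_{[-r,r]}|v|$, where $C_r$ depends only on $r$.
\item[(c)] The Chebyshev coefficients of $v$ satisfy
\[
|\hat v_l|\leq2\exp\Big(\frac{CN_0-l}{3\beta}\Big)\|v\|,\qquad l\geq0 .
\]
\item[(d)] $\|v'\|\leq CN_0^2\|v\|$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The Blaschke factor of the disc $|z|<4$ for a zero in $[-1,1]$ has modulus at most $8/15$ on $|z|\leq1$. If there are $\nu$ such zeros, then $(15/8)^\nu\leq M(G,4)/M(G,1)\leq e^{CK}$.

(b) The two constants theorem in $\{|z|<16\}\setminus[-r,r]$ provides $\omega=\omega(r)>0$ with
\[
M(G,1)\leq\big(\max_{[-r,r]}|G|\big)^\omega M(G,16)^{1-\omega}.
\]
Proposition~\ref{prop:doubling} gives $M(G,16)\leq e^{CK}M(G,1)$, and therefore
\begin{equation}\label{eq:slit}
M(G,16)\leq e^{CK/\omega}\max_{[-r,r]}|G| .
\end{equation}
Since $e^{-n\beta}\leq Q_J\leq e^{n\beta}$ on $[-1,1]$, assertion (b) follows.

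(c) Choose an admissible circle of radius $R\in[2,4]$. By \eqref{eq:q} and \eqref{eq:slit} with $r=1$, we have $|v|\leq e^{CK}\|v\|$ on it. Write $z=(\xi+\xi^{-1})/2$ with $|\xi|\geq1$, and let $\xi_p$ correspond to a pole $p$. Set
\[
B(z):=\prod_{|p|<R}\frac{\xi-\xi_p}{\overline{\xi_p}\,\xi-1},
\]
with one factor for each pair $(j,k)$. The function $vB$ is holomorphic in $\{|z|<R\}\setminus[-1,1]$. Moreover, $|B|\leq1$, and $|\xi|\geq2$ on $|z|=R$. The maximum principle for $\log|vB|-CK\log|\xi|$ gives $|vB|\leq|\xi|^{CK}\|v\|$.

Every pole satisfies $|\xi_p|-1\geq|\im p|\geq\pi/(2\beta)$, and those in the product have $|\xi_p|\leq9$. Thus $v$ is holomorphic on and inside the ellipse $|\xi|=1+1/(2\beta)$. On this ellipse $|\xi-\xi_p|\geq(|\xi_p|-1)/2$, so
\[
-\log|B|=\frac12\sum_p\log\Big(1+\frac{(|\xi|^2-1)(|\xi_p|^2-1)}{|\xi-\xi_p|^2}\Big)\leq\frac C\beta\sum_{|p|<4}\frac1{|\im p|}\leq Cn\log2\beta .
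\]
Hence $|v|\leq e^{CN_0/\beta}\|v\|$ on the ellipse. Bernstein's estimate for Chebyshev coefficients, together with $\log(1+\frac1{2\beta})\geq\frac1{3\beta}$, proves (c).

(d) Truncate the Chebyshev series at a large multiple of $N_0$. By (c) and the bound $N_0/\beta\geq\log2\beta$, the remainder and its derivative are at most $\|v\|$. Markov's inequality for the truncated series gives (d).
\end{proof}

\subsection{Networks on the Line}

If the size of the network is measured on the whole line, then the bound on the hidden parameters can be dropped.

\begin{theorem}\label{thm:line}
Every function $v(x)=c_0+\sum_{j=1}^nc_j\tanh(w_jx+b_j)$ with real parameters satisfies
\begin{align}
\|v'\|_{L^\infty(\R)}&\leq C\log(2n)\Big(\sum_{j=1}^n|w_j|\Big)\|v\|_{L^\infty(\R)},\label{eq:bern}\\
\|v'\|_{L^1(\R)}&\leq Cn^5\log^4(2n)\,\|v\|_{L^\infty(\R)}.\label{eq:tv}
\end{align}
\end{theorem}

\begin{proof}
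Take $H:=12nP$. Let $U(v)$ be the set of admissible points with $|\im z|\leq H\min_jy_j$, and put
\[
\Lambda(v):=\log\Big(\sup_{U(v)}|v|\Big/\sup_\R|v|\Big)<\infty ,
\]
with $\Lambda=0$ for constants. Consider one stage, normalized so that $\min_jy_j=1$ and $\sup_\R|v|=1$. Let $S$, $\Gamma$ and $\sigma$ be defined as in the proof of Proposition~\ref{prop:doubling}. Choose an admissible line $\im z=h\in[H/2,H]$. Let $B(z)$ be the product of the factors $(z-p)/(z-\overline p)$ over the poles $p=p_j^k$ with $0<\im p<h$. The three lines theorem gives
\begin{equation}\label{eq:lines}
\log|v(z)|\leq\frac{2\Lambda(v)}H\im z+\sum_{0<\im p<h}\log\Big(1+\frac{2\im z}{|z-p|}\Big),\qquad0\leq\im z\leq h ,
\end{equation}
because the sum is an upper bound for $-\log|B(z)|$.

Let $z\in\Gamma$. At most one pole of the $j$th neuron has $|\im(z-p)|<y_j$, and it contributes at most $\log(1+12P/\lambda)$ to the sum. The others contribute at most $CPy_j^{-1}\log H$ in total. By Lemma~\ref{lem:sep}, with $E:=C(n+P\sigma)\log H$,
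\begin{equation}\label{eq:T}
\max_\Gamma|v|\leq T\quad\text{and}\quad\sup_{U(v)}|v_S|\leq T,\qquad\text{where }T:=\exp\Big(E+\frac{\Lambda(v)}{2n}\Big).
\end{equation}
The remainder $\tilde v:=v-v_S$ is bounded by $2T$ on $\R$, and $U(v)\subset U(\tilde v)$ if any neurons remain. Hence $e^{\Lambda(v)}\leq3Te^{\Lambda(\tilde v)}$, that is,
\[
\Big(1-\frac1{2n}\Big)\Lambda(v)\leq\Lambda(\tilde v)+E+\log3 .
\]
We iterate, using \eqref{eq:sigma} and $(1-\frac1{2n})^{-n}\leq2$. At every stage,
\begin{equation}\label{eq:Lambda}
\Lambda\leq CnP\log2n\leq C\Lambda_*,\qquad\Lambda_*:=n^2\log^22n .
\end{equation}

Return to the first stage. For $0\leq\im z\leq1/2$ we have $|z-p|\geq\frac12\im p$ in \eqref{eq:lines}. Since $\sigma\geq1$, it follows from \eqref{eq:Lambda} and symmetry that
\[
\log|v(z)|\leq C\sigma\log(2n)\,|\im z|\qquad\text{for }|\im z|\leq1/2 .
\]
Cauchy's estimate on circles of radius $1/(4\sigma\log2n)$ proves \eqref{eq:bern}.

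For \eqref{eq:tv}, let $\sup_\R|v|=1$. The product of the factors $2T$ over all stages is at most $e^{C\Lambda_*}$. Thus \eqref{eq:sep} and \eqref{eq:T} give a decomposition $v=c_0+\sum_Av_A$ into at most $n$ clusters, with
\[
|v_A'(z)|\leq e^{C\Lambda_*}s_A^{-1}e^{-|\re z-t_A|/s_A}\qquad\text{for }|\im z|\leq s_A/2 .
\]
Here $s_A$ is the scale $s_\ell$ at which $A$ was removed. Fix an integer $\nu$ equal to a large multiple of $\Lambda_*$, rounded up, and call $|x-t_A|\leq\nu s_A$ the window of $A$. Outside its window, $|v_A'|$ has integral at most $1/n$. Divide each window into equal intervals of length $s_A/10$. Together, the endpoints cut $\R$ into at most $Cn\nu$ pieces.

A piece that lies in no window contributes at most $1$ to $\|v'\|_{L^1}$. For any other piece $I$, consider the sum of $v_A'$ over the clusters whose windows contain $I$. It is holomorphic and bounded by $ne^{C\Lambda_*}/|I|$ on the disc of radius $4|I|$ about the midpoint of $I$. Taylor expansion yields $\psi\in\mathcal P_\nu$ with $\int_I|v'-\psi'|\leq2$. The oscillation of $\psi$ on $I$ is then at most $4$, so $\int_I|\psi'|\leq4\nu$. Summing over the pieces gives $\|v'\|_{L^1}\leq Cn\nu^2$.
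\end{proof}

\begin{remark}
Let $T_n$ be the Chebyshev polynomial of odd degree $n$. The function $T_n(\tanh x)$ is bounded by $1$ and has slope $\pm n$ at the origin. By (L1), inequality \eqref{eq:bern} is therefore sharp up to the factor $\log2n$. Inequality \eqref{eq:tv} shows that no choice of parameters produces exponentially many oscillations of a size comparable to $\|v\|_{L^\infty(\R)}$.
\end{remark}

\subsection{Polynomial Approximation in Several Dimensions}

The restriction of a network to a line is a univariate network, so Theorem~\ref{thm:interval} extends to any dimension. Put $N_*:=N_0$ if $\Omega$ is a box, and $N_*:=\beta K$ for any other bounded open set.

\begin{theorem}\label{thm:poly}
Let $m\in\mathbb N_0$. There are constants $c,C>0$, depending only on $\Omega$ and $m$, such that
\[
\min_{\psi\in\mathcal P_N}\|v-\psi\|_{C^m(\overline\Omega)}\leq e^{-cN/\beta}\,\|v\|_{L^2(\Omega)}
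\]
for all $v\in V_{n,\beta}(\Omega)$ and all $N\geq CN_*$.
\end{theorem}

\begin{proof}
For a box we may take $\Omega=(-1,1)^d$. To estimate the tensor Chebyshev coefficient $\hat v_\alpha$, apply Theorem~\ref{thm:interval}(c) in the variable with the largest index. This gives
\[
|\hat v_\alpha|\leq2^d\exp\Big(\frac{CN_0-|\alpha|/d}{3\beta}\Big)\|v\|_{L^\infty}.
\]
Let $\psi$ be the truncation at total degree $N\geq CN_0$. The basis function with index $\alpha\neq0$ has $C^m$ norm at most $C|\alpha|^{2m}$, and powers of $\beta$ are absorbed because $N_0/\beta\geq\log2\beta$. Hence
\[
\|v-\psi\|_{C^m}\leq C\beta^{2m+d}e^{CN_0/\beta-N/(6d\beta)}\|v\|_{L^\infty}\leq e^{-cN/\beta}\|v\|_{L^\infty}.
\]
For the same reason, $N^de^{-cN/(2\beta)}$ is as small as we wish once $N/N_0$ is large. Nikolskii's inequality $\|\psi\|_{L^\infty}\leq CN^d\|\psi\|_{L^2}$ then implies
\begin{equation}\label{eq:nik}
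\|v\|_{L^\infty}\leq CN^d\|v\|_{L^2},
\end{equation}
and the result follows with a smaller $c$.

In general, choose concentric cubes $\Omega_0\subset\Omega\subset\Omega_1$. The pre-activations are bounded by $C\beta$ on $\Omega_1$. Apply Theorem~\ref{thm:interval}(b) on lines through the center, and then \eqref{eq:nik} on $\Omega_0$ with degree $CN_0$. This gives $\|v\|_{L^2(\Omega_1)}\leq e^{CK}\|v\|_{L^2(\Omega)}$. The result for $\Omega_1$ absorbs this factor when $N\geq C\beta K$.
\end{proof}

In summary, cancellation between neurons with bounded pre-activations can raise the effective degree of a network by only a polynomial amount.

\section{Applications}\label{sec:applications}

Let $\Omega$ be a bounded domain, and consider the problem of finding $u\in X$ with $a(u,v)=L(v)$ for all $v\in X$, where
\[
a(v,w)=\sum_k\int(D_kv)(D_kw)\,d\mu_k,\qquad L(v)=\sum_k\int D_k'v\,d\mu_k' .
\]
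The sums are finite, $D_k$ and $D_k'$ are differential operators of order at most $m$ with polynomial coefficients, and $\mu_k,\mu_k'$ are finite positive measures on $\overline\Omega$. We assume that $X\supset C^\infty(\overline\Omega)$ is a Hilbert space with norm $\en v:=a(v,v)^{1/2}$, that $\|v\|_{L^2(\Omega)}\leq C\en v$, and that $L$ is bounded on $X$. This setting includes second and fourth order problems with boundary penalties, polynomial loads, line sources and point loads. Constants may now depend on $\Omega$, $a$ and $L$, and we write $V_{n,\beta}=V_{n,\beta}(\Omega)$.

\subsection{Quadrature}

A \emph{rule of degree $N$} replaces each measure by a positive, finitely supported measure on $\overline\Omega$ with the same integrals over $\mathcal P_N$. Tensor Gauss rules on a box are examples, and by Tchakaloff's theorem $O(N^d)$ nodes always suffice. The resulting discrete quantities are denoted by $a_Q$, $L_Q$ and $\en\cdot_Q$.

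\begin{theorem}\label{thm:quad}
Let $0<\delta\leq1/2$. Every rule of degree $N\geq C(N_*+\beta\log(1/\delta))$ satisfies
\begin{equation}\label{eq:quad}
|a_Q(v,v)-a(v,v)|\leq\delta\en v^2,\qquad|L_Q(v)-L(v)|\leq\delta\en v\qquad\text{for all }v\in V_{n,\beta}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\psi$ be the polynomial of degree $\lfloor N/3\rfloor$ given by Theorem~\ref{thm:poly}. Exactness of the rule gives $\en\psi_Q=\en\psi$ and $L_Q(\psi)=L(\psi)$. The discrete measures are positive and have the same masses as the original ones. Therefore
\[
\big|\,\en v_Q-\en v\,\big|+|L_Q(v)-L(v)|\leq C\|v-\psi\|_{C^m(\overline\Omega)}\leq Ce^{-cN/\beta}\en v .\qedhere
\]
\end{proof}

The next result shows that a bound on the hidden parameters is needed here, and that the term $n\beta$ cannot be removed.

\begin{proposition}\label{prop:lower}
Let $\Omega=(-1,1)$ and $\beta\geq8$. There are absolute constants $c,C>0$ such that, for any $M\leq cn\beta$ nodes $x_i$ with positive weights $\omega_i$ of sum $2$,
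\[
\inf_{0\neq v\in V_{n,\beta}}\frac{\sum_i\omega_iv(x_i)^2}{\|v\|_{L^2(\Omega)}^2}\leq Ce^{-cn}.
\]
\end{proposition}

\begin{proof}
Put $w:=\beta/4$. For $|x_0|\leq1/2$, let $s(x):=\tanh(w(x-x_0))$ and $I:=[x_0-1/w,\,x_0+1/w]$. By averaging over $x_0$, we can arrange that $I$ contains $q\leq6M/w\leq24cn$ nodes and that $\sum_i\omega_i(1-s(x_i)^2)\leq12/w$. With $l:=\lfloor n/4\rfloor$, where we may assume $n\geq4$, define
\[
v:=(1-s^2)^l\prod_{x_i\in I}\big(s-s(x_i)\big).
\]
For small $c$ this has degree at most $n$ in $s$. By (L1) it is a uniform limit of elements of $V_{n,\beta}$. Outside $I$ we have $1-s^2\leq\sech^21<1/2$, so
\[
\sum_i\omega_iv(x_i)^2\leq24\cdot4^q\,2^{-2l}/w .
\]
A monic polynomial of degree $q$ has squared $L^2(-\frac12,\frac12)$ norm at least $64^{-q}$, as one sees from the Legendre polynomial. Changing variables gives $\|v\|_{L^2}^2\geq(3/4)^{2l}\,64^{-q}/w$. The quotient is at most $24\cdot256^q(2/3)^{2l}$, which proves the claim for small $c$.
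\end{proof}

Thus, for large $n$ and $\beta\geq n$, the least number of nodes in a positive rule that reproduces the $L^2(-1,1)$ norm on $V_{n,\beta}$ within a fixed factor lies between $cn\beta$ and $Cn\beta\log2\beta$. Gauss--Legendre quadrature attains the upper bound.

\subsection{The Fully Discrete Algorithm}

We now consider the algorithm of \cite{AD} with every integral replaced by one fixed rule. Let $u_0=0$. At step $i$, training produces a nonzero $\varphi_i\in V_{n_i,\beta}$ and an estimator $\eta_i$. Define the training defect $\gamma_i\geq0$ by
\[
\eta_i:=\frac{|L_Q(\varphi_i)-a_Q(u_{i-1},\varphi_i)|}{\en{\varphi_i}_Q},\qquad
\eta_i^2+\gamma_i^2=\sup_{0\neq v\in V_{n_i,\beta}}\frac{|L_Q(v)-a_Q(u_{i-1},v)|^2}{\en v_Q^2}.
\]
The new iterate $u_i$ is the Galerkin solution for $a_Q$ and $L_Q$ in $\operatorname{span}\{\varphi_1,\dots,\varphi_i\}$. With exact integration and training, the best correction of width $n_i$ would leave the error
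\[
d_i:=\inf_{v\in V_{n_i,\beta}}\en{u-u_{i-1}-v}.
\]

\begin{theorem}\label{thm:alg}
Suppose that the rule is as in Theorem~\ref{thm:quad} with $n\geq n_1+\dots+n_i$. Then the first $i$ steps are well defined, and
\begin{align}
\big|\,\eta_i^2+\gamma_i^2-\big(\en{u-u_{i-1}}^2-d_i^2\big)\big|&\leq C\delta,\label{eq:est}\\
\en{u-u_i}^2&\leq d_i^2+\gamma_i^2+C\delta .\label{eq:step}
\end{align}
\end{theorem}

\begin{proof}
All the functions involved lie in $V_{n,\beta}$, so \eqref{eq:quad} makes the supremum finite and the Galerkin problems uniquely solvable. Let
\[
\mathcal E(v):=a(v,v)-2L(v)=\en{u-v}^2-\en u^2,
\]
and let $\mathcal E_Q$ be its discrete counterpart. By \eqref{eq:quad}, the sublevel sets of both functionals in $V_{n,\beta}$ are bounded, and $|\mathcal E-\mathcal E_Q|\leq C\delta$ on bounded subsets of $V_{n,\beta}$. Each iterate satisfies $\mathcal E_Q\leq0$. It follows that the values of $\mathcal E$ and $\mathcal E_Q$ at $u_{i-1}$ and $u_i$, and their infima over $u_{i-1}+V_{n_i,\beta}$, differ by at most $C\delta$.

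The infimum of $\mathcal E$ is $d_i^2-\en u^2$. Minimization along lines shows that the infimum of $\mathcal E_Q$ is $\mathcal E_Q(u_{i-1})-\eta_i^2-\gamma_i^2$. This proves \eqref{eq:est}. Since $\mathcal E_Q(u_i)\leq\mathcal E_Q(u_{i-1})-\eta_i^2$, it also proves \eqref{eq:step}.
\end{proof}

\subsection{Selection of the Test Width}

By \eqref{eq:est}, a fully trained estimator bounds the error from above, up to the quadrature tolerance, once $d_i\leq\tau\en{u-u_{i-1}}$ with $\tau<1$. In \cite{AD}, a width with this property is shown to exist and depends on $u_{i-1}$. We give a width that depends on $u_{i-1}$ only through $n$ and $\beta$.

Let $\Omega\subset\R^d$, $d\geq2$, be a Lipschitz polytope, not necessarily convex. For a fixed $\varepsilon>0$ and a polynomial $f$, consider the Robin problem
\begin{equation}\label{eq:robin}
a(v,w)=(\nabla v,\nabla w)_\Omega+\varepsilon^{-1}(v,w)_{\partial\Omega},\qquad L(v)=(f,v)_\Omega,\qquad X=H^1(\Omega).
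\end{equation}

\begin{theorem}\label{thm:width}
Let $u$ solve \eqref{eq:robin}, let $0<\tau<1$, and let $n'\geq C(\beta K)^{4d}\tau^{-2d}$. Then
\[
\inf_{w\in V_{n',\beta}}\en{u-v-w}\leq\tau\en{u-v}\qquad\text{for every }v\in V_{n,\beta}.
\]
\end{theorem}

\begin{proof}
Put $e:=u-v$, $r:=f+\Delta v$ and $g:=-\partial_{\mathbf n}v-\varepsilon^{-1}v$, so that $a(e,z)=(r,z)_\Omega+(g,z)_{\partial\Omega}$. Let $\varrho:=\|r\|_\Omega+\|g\|_{\partial\Omega}$, where subscripts indicate $L^2$ norms. Fix a triangulation of $\Omega$, with boundary faces $F$.

By (L1) and (L2), $r$ is a uniform limit of elements of $V_{3n+C,2\beta}(\Omega)$, and $g|_F$ is a uniform limit of elements of $V_{2n,2\beta}(F)$. Theorem~\ref{thm:poly} passes to such limits. For $N\geq C\beta K$, it gives polynomials $\psi$ and $\psi_F$ of degree $N$ with
\[
\|r-\psi\|_\Omega+\sum_F\|g-\psi_F\|_F\leq Ce^{-cN/\beta}\varrho .
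\]
Hence the functional $\ell(z):=(\psi,z)_\Omega+\sum_F(\psi_F,z)_F$ has dual norm $\|\ell\|_*\leq\en e+Ce^{-cN/\beta}\varrho$.

We next use a cutoff argument of the kind familiar from $hp$ error estimation \cite{MW}. Markov's inequality on simplices gives $\|\psi\|_{H^1}\leq CN^2\|\psi\|_\Omega$. The integral of $\psi^2$ over a boundary layer of width $2h$ is at most $Ch\|\psi\|_\Omega\|\psi\|_{H^1}$. Take $h=cN^{-2}$ with $c$ small. Let $0\leq\chi\leq1$ vanish within distance $h$ of $\partial\Omega$, equal $1$ beyond distance $2h$, and satisfy $|\nabla\chi|\leq1/h$. Then
\[
\tfrac12\|\psi\|_\Omega^2\leq\ell(\chi\psi)\leq CN^2\|\ell\|_*\|\psi\|_\Omega .
\]
Construct $\chi_F$ on $F$ in the same way. Extend $\chi_F\psi_F$ in the normal direction so that it decays linearly to zero over a distance $ch$. For small $c$, the extension $z$ is supported in the adjacent simplex and vanishes on $\partial\Omega\setminus F$. It satisfies $\|z\|_\Omega+h\en z\leq Ch^{1/2}\|\psi_F\|_F$, so
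\[
\tfrac12\|\psi_F\|_F^2\leq\ell(z)-(\psi,z)_\Omega\leq CN\|\ell\|_*\|\psi_F\|_F .
\]
Altogether, $\varrho\leq CN^2\en e+CN^2e^{-cN/\beta}\varrho$. Since $\beta\leq K$, the last term is absorbed when $N$ is a large multiple of $\beta K$. Thus $\varrho\leq C(\beta K)^2\en e$.

Now $-\Delta e=r$ and $\partial_{\mathbf n}e=g-\varepsilon^{-1}e$. On a Lipschitz domain, the Neumann problem with $L^2$ data has $H^{3/2}$ regularity \cite{JK}:
\[
\|e\|_{H^{3/2}(\Omega)}\leq C\big(\|\Delta e\|_\Omega+\|\partial_{\mathbf n}e\|_{\partial\Omega}+\|e\|_\Omega\big)\leq C(\beta K)^2\en e .
\]
By extension to a box and Jackson's theorem, some polynomial of degree $N'$ lies within $C(N')^{-1/2}(\beta K)^2\en e$ of $e$ in the energy norm. Choose $N'=\lceil C(\beta K)^4\tau^{-2}\rceil$ and apply (L2).
\end{proof}

For the Robin problem, suppose that $n_i$ is chosen by Theorem~\ref{thm:width} with $v=u_{i-1}$, and that the rule is chosen as in Theorem~\ref{thm:alg}. Then the computed estimator satisfies
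\[
\eta_i^2-C\delta\;\leq\;\en{u-u_{i-1}}^2\;\leq\;\frac{\eta_i^2+\gamma_i^2+C\delta}{1-\tau^2}.
\]
No saturation assumption and no bound on the outer weights is involved.

\section{Conclusions}\label{sec:conclusions}

Shallow tanh networks obey inverse inequalities with polynomial constants, however severely their neurons cancel. For bounded pre-activations and polynomial data, this removes the assumptions of exact integration and bounded outer weights from the analysis of Galerkin neural networks. For the Robin problem on a polytope, it also makes the width required for error control explicit.

Several questions remain. The training defect $\gamma_i$ has not been estimated. The exponents in \eqref{eq:tv} and Theorem~\ref{thm:width} are unlikely to be optimal, and the latter is far larger than the experiments in \cite{AD} suggest. We do not know whether the term $n^2\log2n$ in $K$ and $N_0$ can be made nearly linear in $n$. Finally, Theorem~\ref{thm:interval} uses the bound on the biases, and a polynomial bound for the exact number of zeros with wholly unrestricted parameters is not proved here.

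\end{document}
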